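\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\by}{\bar y}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bfseries Resolvent homotopies without stability: reaching solutions that repel Douglas--Rachford}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The homotopically stabilised Douglas--Rachford method (HOST) deforms an averaged mapping into the Douglas--Rachford operator (DR) while it iterates. We ask whether such a homotopy can deliver a solution that repels DR. It can, if its parameter follows the right schedule. We give an explicit increasing schedule that follows an analytic path of fixed points from an attracting start to its end, however unstable the path becomes, provided that no Jacobian along it has an eigenvalue in the real ray $[1,\infty)$. Accuracy $\varepsilon$ takes $O(\log^2(1/\varepsilon))$ steps, without derivatives or feedback. In an affine model the condition on the ray is also necessary, and the usual affine ramp can diverge exponentially as it is slowed down. We deduce that HOST solves, from every starting point, analytic nonmonotone inclusions governed by uniform $P$-functions. We also find instances of nonconvex basis pursuit where it reaches a global minimizer that is unstable for DR.
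\end{abstract}

\medskip
\noindent\textbf{Keywords} Douglas--Rachford, Homotopy, Nonmonotone inclusions, Bifurcation delay, Summability.

\section{Introduction}

We consider iterations of the form
\begin{equation}\label{eq:iteration}
y^{k+1}=T_{t_k}(y^k),\qquad 0\le t_0\le t_1\le\dots\le t_N\le1,
\end{equation}
where $T_0$ is well behaved and the fixed points of $T_1$ solve the problem of interest. Calcan, Collard, De Marchi and Lindstrom \cite{CCDL} introduced such a scheme, HOST, for the inclusion $0\in\A(\lambda)+\B(\lambda)$ when the resolvents are merely nonexpansive. There $T_0$ is firmly nonexpansive and $T_1$ is the DR operator. They exhibit instances of basis pursuit with the minimax concave penalty (MCP) where DR cycles or wanders, while HOST settles. Their algorithm monitors the step lengths and retreats toward $T_0$ when these are too large. Their analysis does not say when $t=1$ can be reached.

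The natural explanation for the success of a homotopy is that it carries the iterates into the basin of an attracting fixed point of $T_1$. We ask whether it can do more: \emph{can HOST reach a solution that repels DR?} One expects not. The path of fixed points then loses stability before $t=1$, and every later step amplifies the error, so a slower homotopy ought to do worse. We show that the answer depends on the shape of the schedule $(t_k)$, and that one explicit shape overcomes every instability except that caused by real eigenvalues in $[1,\infty)$.

Convergence theory for nonmonotone splitting looks for conditions under which the stationary iteration itself converges. Examples are smoothness of one term \cite{TP}, semimonotonicity \cite{ADT,EPLP}, and subtransversality together with a large penalty \cite{LYCM}. Our results also apply where DR and all its relaxations are unstable. For linear equations, the connection between iterative methods and summability is classical \cite{ENV}, and our schedule is suggested by the summation methods of Lindel\"of and Mittag-Leffler \cite{Hardy}.

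The closest work concerns the delayed loss of stability in slowly varying analytic systems. Neishtadt \cite{Nei} proved that a trajectory follows an equilibrium for some time after a Hopf bifurcation. Versions for maps are due to Baesens \cite{Bae}, Fruchard \cite{Fru}, and Fruchard and Sch\"afke \cite{FS}; see \cite{FSsurvey} for a survey. In general the delay ends at a \emph{buffer point}, which cannot be postponed by sweeping more slowly. Baer and Gaekel \cite{BG} showed that power-law ramps displace the onset of oscillations. These works estimate the delay produced by a given ramp. We know of no earlier result that provides one family of ramps for which the delay covers a whole prescribed path.

\paragraph{Contributions}
Theorem~\ref{thm:main} shows that the schedule \eqref{eq:schedule} ends within $e^{-n}$ of the endpoint of an admissible path after $O(n^2)$ steps. Nothing is assumed about the size of the unstable eigenvalues, their multiplicities, or their collisions. With an arbitrarily small loss in the rate, the schedule can be chosen independently of the problem (Corollary~\ref{cor:universal}). Propositions~\ref{prop:affine} and~\ref{prop:ramp} show that the spectral condition, the finite horizon and the choice of shape all matter. Theorem~\ref{thm:P} gives global convergence for inclusions and complementarity problems with analytic uniform $P$-functions. Theorem~\ref{thm:BP} treats MCP basis pursuit at small nondegenerate vertices, where HOST needs roughly the square root of the penalty that DR needs.

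\paragraph{Outline}
Section~\ref{sec:background} recalls HOST. Section~\ref{sec:schedule} defines the schedule and proves two lemmas. Section~\ref{sec:main} contains the main theorem and its limits, and section~\ref{sec:applications} contains the applications.

\section{Background}\label{sec:background}

We work in $\R^d$, and $\|\cdot\|$ is the Euclidean norm on $\R^d$ or $\C^d$. The resolvent of an operator $D$ is $J_D=(I+D)^{-1}$. A mapping $T$ is firmly nonexpansive if $2T-I$ is nonexpansive. Its fixed point set is then convex, and if this set is nonempty, every orbit converges to one of its points \cite{BC}. We call a fixed point \emph{unstable} if the Jacobian there has an eigenvalue of modulus greater than one. A \emph{relaxation} of $T$ is a mapping $I+a(T-I)$ with $a>0$.

\begin{definition}[HOST operator \cite{CCDL}]
For $\gamma>0$ and $\varphi,\theta\in[0,1]$, set
\[
T^{\varphi,\theta}=\tfrac12\big(I+R^{\varphi}_{\gamma\A}\circ R^{\theta}_{\gamma\B}\big),
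\qquad\text{where}\quad R^{\alpha}_{\gamma D}=(1+\alpha)J_{\gamma D}-\alpha I.
\]
\end{definition}

We assume that the two resolvents, or fixed selections of them, are defined everywhere and nonexpansive. We take $T_t=T^{t,t}$, or $T_t=T^{1,t}$ when $\A$ is maximal monotone. In either case $T_0$ is firmly nonexpansive and $T_1$ is DR. The step length test in \cite[Algorithm~1]{CCDL} is inactive on any given finite run once its constant is large enough, and the algorithm then performs the iteration \eqref{eq:iteration}.

Our examples start from a primal problem
\begin{equation}\label{eq:primal}
0\in F(x)+G(x),
\end{equation}
whose dual operators are $\A=-F^{-1}\circ(-I)$ and $\B=G^{-1}$. Let $\gamma=\rho$ be the penalty parameter. The Moreau identity of \cite{CCDL} gives $J_{\rho\B}(\rho y)=\rho(y-J_{G/\rho}(y))$ and $J_{\rho\A}(\rho y)=\rho(y+J_{F/\rho}(-y))$. After dividing the iterate by $\rho$, the HOST operator therefore reads
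\begin{equation}\label{eq:host}
T^{\varphi,\theta}(y)=y-sz+\tfrac{1+\varphi}{2}J_{F/\rho}(2sz-y),
\qquad z=J_{G/\rho}(y),\quad s=\tfrac{1+\theta}{2}.
\end{equation}
For \eqref{eq:primal} we always have $F$ maximal monotone and use $T_t=T^{1,t}$, so $s=(1+t)/2$. The fixed points of $T_t$ are the points $y=z+g$ with
\begin{equation}\label{eq:fixed}
g\in\rho^{-1}G(z),\qquad -g-(1-s)z\in\rho^{-1}F(sz).
\end{equation}

\section{A schedule from summability theory}\label{sec:schedule}

Consider the scalar iteration $y^{k+1}=t_k(zy^k+1)$ with $y^0=0$. If the parameter equals $m^{-\delta}$ when $m$ steps remain, then
\[
y^N=\sum_{j=0}^{N-1}\frac{z^j}{((j+1)!)^{\delta}}.
\]
Weights of this type sum the geometric series to $1/(1-z)$ on all of $\C\setminus[1,\infty)$ as $N\to\infty$ and then $\delta\to0$; compare \cite{Hardy}. This suggests using a small negative power of the \emph{remaining} time. We flatten that power near the end to obtain exponential accuracy.

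\begin{definition}[The schedule]
For integers $p\ge2$, $n\ge1$ and $N\ge p^pn^2$, let
\begin{equation}\label{eq:schedule}
t_k=\sigma(N-k),\qquad
\sigma(m)=\Big(1+u(m)\,e^{-1/u(m)}\Big)^{-1/p},\qquad
u(m)=\frac1n+\frac{m}{pn^2}.
\end{equation}
\end{definition}

Here $p$ fixes the shape and $n$ fixes the accuracy. Write $\omega(m)=e^{-1/u(m)}$, and let
\[
\Pi=\{m\in\C:\re m>0\},\qquad D(R)=\{m\in\overline\Pi:|m|\le R\}.
\]
The essential property of $\sigma$ is that it maps the whole half-plane into a thin neighbourhood of $[0,1]$.

\begin{lemma}\label{lem:schedule}
The function $\sigma$ extends holomorphically to a neighbourhood of $\overline\Pi$. There is an absolute constant $C_0$ such that the following hold for all $m,\zeta\in\overline\Pi$.
\begin{enumerate}[label=(\roman*)]
\item\label{s1} $|\omega(m)|\le1$ and $|\omega(m+\zeta)|\le e^{|\zeta|/p}|\omega(m)|$.
\item\label{s2} $\big|\sigma(m)-(1+|u(m)|)^{-1/p}\big|\le C_0/p$.
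\item\label{s3} $|\sigma'(m)|\le C_0|\omega(m)|/p$.
\item\label{s4} On $[0,\infty)$, $\sigma$ decreases and $(1+u)^{-1/p}\le\sigma\le u^{-1/p}$. Moreover, $0\le1-\sigma(0)\le e^{-n}/p$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $\overline\Pi$ we have $\re u\ge1/n$, so $|(1/u)'|=1/(pn^2|u|^2)\le1/p$. This gives \ref{s1}.

Let $g(u)=1+ue^{-1/u}$ for $u\in\Pi$. If $|u|\le2/3$, then $|g(u)-1|\le2/3$. If $|u|\ge2/3$, put $v=1/u$. Then $g(u)=u(v+e^{-v})$ and $\re(v+e^{-v})\ge e^{-3/2}\cos(3/2)>0$. In both cases $g(u)\notin(-\infty,0]$, and
\[
c_0(1+|u|)\le|g(u)|\le1+|u|
\]
for an absolute constant $c_0>0$. The principal logarithm of $g$ is thus holomorphic and differs from $\log(1+|u|)$ by a bounded amount. This gives the extension and \ref{s2}. Since $g'(u)=(1+u)e^{-1/u}/u$,
\[
|\sigma'|=\frac{|\sigma|}{p^2n^2}\,\frac{|g'(u)|}{|g(u)|}\le\frac{|\sigma||\omega|}{c_0p^2n^2|u|},
\]
which gives \ref{s3}. For real $u>0$ the function $g$ increases and $u\le g(u)\le1+u$. Together with $g(1/n)=1+e^{-n}/n$, this gives \ref{s4}.
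\end{proof}

Linearizing \eqref{eq:iteration} leads to the operator $f\mapsto f-\Lambda f(\cdot+1)$, with $\Lambda$ a Jacobian. The next lemma inverts it approximately on holomorphic functions, using only nearby values.

\begin{lemma}\label{lem:inverse}
Let $\mathcal K\subset\C^{d\times d}$ be a compact set of matrices with no eigenvalue in $[1,\infty)$. There are a real polynomial $a(z)=\sum_{j=1}^{\ell}a_jz^j$ with $a(1)=1$ and a number $R>\ell$ such that
\begin{equation}\label{eq:inverse}
\Big\|\sum_{j=1}^{\ell}a_j\Lambda^jf(j)\Big\|\le\frac18\sup\|f\|
\end{equation}
for all $\Lambda\in\mathcal K$ and all holomorphic $f:\operatorname{int}D(R)\to\C^d$.
\end{lemma}
\begin{proof}
Let $X$ be the space of bounded holomorphic functions on $\Pi$ with the supremum norm. The shifts $S_\zeta f=f(\cdot+\zeta)$, $\zeta\in\Pi$, form a semigroup of contractions on $X$. By Cauchy's estimates, $\zeta\mapsto S_\zeta$ is holomorphic in operator norm. Let $\chi$ be a character of the commutative unital Banach algebra that they generate. Then $\zeta\mapsto\chi(S_\zeta)$ is holomorphic and turns sums into products, so it is either zero or of the form $e^{-\xi\zeta}$. Boundedness on $\Pi$ forces $\xi\in[0,\infty)$. Hence the spectrum of $S=S_1$ lies in $[0,1]$.

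Let $\Sigma$ be the union of the segments $[0,\mu]$ and $[0,\bar\mu]$ over all eigenvalues $\mu$ of matrices in $\mathcal K$. It is compact, star-shaped, and omits $1$. Triangularizing $\Lambda\in\mathcal K$ shows that the operator $\Lambda S$ on $X^d$ has its spectrum in $\Sigma$. By Runge's theorem there are polynomials $b_0$ with $b_0(1)=1$ that are arbitrarily small on $\Sigma$. We may therefore arrange that the real polynomial $b(z)=z\,b_0(z)\overline{b_0(\bar z)}$ satisfies $|b|<1$ on $\Sigma$. Note that $b(0)=0$ and $b(1)=1$.

For each $\Lambda\in\mathcal K$, the operator $b(\Lambda S)$ has spectral radius less than one. Some power of it has norm less than $1/16$, and this persists for nearby matrices. Cover $\mathcal K$ by finitely many such neighbourhoods, and let $a$ be $b$ raised to a common multiple of the exponents. Then $\|a(\Lambda S)\|\le1/16$ on $\mathcal K$. Letting $m\downarrow0$ in $(a(\Lambda S)f)(m)$ gives \eqref{eq:inverse} with constant $1/16$ for $f\in X^d$.

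If no $R$ worked, there would be $R_i\to\infty$, $\Lambda_i\in\mathcal K$, and functions $f_i$ bounded by one on $\operatorname{int}D(R_i)$ for which the left side of \eqref{eq:inverse} exceeds $1/8$. By compactness and Montel's theorem, a subsequence converges to a pair $(\Lambda,f)\in\mathcal K\times X^d$ that violates the bound just proved.
\end{proof}

\section{Following a path of unstable fixed points}\label{sec:main}

In this section $(t,y)\mapsto T_t(y)$ is any continuous mapping from $[0,1]\times\R^d$ to $\R^d$. We call it analytic at a point if it agrees near that point with a convergent power series in $(t,y)$.

\begin{definition}[Admissible path]
Let $\by:[0,1]\to\R^d$ be continuous with $T_t(\by(t))=\by(t)$. We call $\by$ \emph{admissible} if the following hold for some $t_*\in(0,1)$ and $r>0$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The powers of $T_t$ satisfy $T_t^j(y)-\by(t)\to0$ as $j\to\infty$, uniformly over $t\in[0,t_*]$ and $\|y-\by(t)\|\le r$.
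\item\label{A2} For every $t\in[t_*,1]$, $T$ is analytic at $(t,\by(t))$, and the Jacobian $\Lambda(t)$ of $T_t$ at $\by(t)$ has no eigenvalue in $[1,\infty)$.
\item\label{A3} The spectral radius of $\Lambda(t_*)$ is less than one.
\end{enumerate}
\end{definition}

Thus the path may cross kinks of the resolvents during an initial attracting stretch. After that it must be analytic, but it may be arbitrarily unstable.

\begin{theorem}[Reaching the end of the path]\label{thm:main}
Let $\by$ be admissible, and let $K$ be a compact set of points whose orbits under $T_0$ converge to $\by(0)$. There is $p_0$ such that the following holds for all $p\ge p_0$, $n\ge1$ and $N\ge p^pn^2$. If $(t_k)$ is the schedule \eqref{eq:schedule}, $y^0\in K$, and
\[
\|y^{k+1}-T_{t_k}(y^k)\|\le e^{-N}\qquad(0\le k<N),
\]
then $\|y^N-\by(1)\|\le e^{-n}$.
\end{theorem}

\subsection{Convergence analysis}

Throughout this subsection, constants and the phrase ``for large $p$'' are uniform in $n$ and $N$. We first construct a very accurate approximate orbit near the path. Repeated correction on shrinking complex domains is a standard route to exponentially small errors \cite{Nei84}. Here Lemma~\ref{lem:inverse} lets us shrink the domain only at its far end, so that no accuracy is lost near $m=0$, where the iteration is unstable.

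\begin{proposition}\label{prop:pseudo}
Let $\by$ be admissible, fix $t_a\in(t_*,1)$, and put $M=pn^2t_a^{-p}$. There are $C>0$ and $c\in(0,1)$ such that, for large $p$, some function $Y:[0,M/2+1]\to\R^d$ satisfies
\[
\|Y(m)-\by(\sigma(m))\|\le\frac Cp\,\omega(m),\qquad
\|Y(m)-T_{\sigma(m+1)}(Y(m+1))\|\le e^{-cM}
\]
for $0\le m\le M/2$.
\end{proposition}
\begin{proof}
Since $1$ is not an eigenvalue of $\Lambda(t)$, the implicit function theorem shows that $\by$ is analytic on $[t_*,1]$. Put
\[
\Phi(t,w)=T_t(\by(t)+w)-\by(t).
\]
Choose a bounded convex complex neighbourhood $\Omega$ of $[t_*,1]$ and a ball $W\subset\C^d$ about $0$ such that $\by$ and $\Phi$ extend holomorphically to neighbourhoods of $\overline\Omega$ and $\overline\Omega\times\overline W$. Then $\Phi(t,0)=0$, and $\Lambda(t)=D_w\Phi(t,0)$ extends the Jacobian. After shrinking $\Omega$, Lemma~\ref{lem:inverse} applies to $\mathcal K=\Lambda(\overline\Omega)$. It provides $a$ and $R$. Since $a(1)=1$, there is a real polynomial $q(z)=\sum_{j=0}^{\ell-1}q_jz^j$ with
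\begin{equation}\label{eq:q}
a(z)=1-(1-z)q(z).
\end{equation}

For $m\in D(M+1)$ we have $1+|u(m)|\le4t_a^{-p}$, and $4^{-1/p}t_a\ge t_*$ for large $p$. Lemma~\ref{lem:schedule}\,\ref{s2} and \ref{s4} then give
\begin{equation}\label{eq:range}
\sigma(D(M+1))\subset\Omega,\qquad\sigma([0,M+1])\subset[t_*,1].
\end{equation}
We also take $p\ge2R$, so that $|\omega(m+\zeta)|\le2|\omega(m)|$ for $\zeta\in D(R)$.

We seek $Y=\by\circ\sigma+w$. Its defect is
\[
E[w](m)=w(m)-\Phi\big(\sigma(m+1),w(m+1)\big)+\by(\sigma(m))-\by(\sigma(m+1)).
\]
By Lemma~\ref{lem:schedule}\,\ref{s3}, we have $\|E[0]\|\le\eta|\omega|$ on $D(M)$, where $\eta=C_1/p$ for some constant $C_1$. Starting from $w_0=0$, define
\[
E_i=E[w_i],\qquad
v_i(m)=\sum_{j=0}^{\ell-1}q_j\Lambda(\sigma(m))^jE_i(m+j),\qquad
w_{i+1}=w_i-v_i.
\]
We claim that, as long as $iR\le M/2$, the function $w_i$ is continuous on $D(M-iR+1)$, holomorphic inside, takes values in $W$, and
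\begin{equation}\label{eq:halving}
\|E_i(m)\|\le2^{-i}\eta\,|\omega(m)|\qquad\text{for } m\in D(M-iR).
\end{equation}

Suppose that this holds up to index $i$. Since $R>\ell$, the function $v_i$ is defined on $D(M-(i+1)R+1)$. There it satisfies $\|v_i\|\le C_22^{-i}\eta|\omega|$, where $C_2$ depends only on $q$ and $\mathcal K$. Summing these bounds gives
\begin{equation}\label{eq:wbound}
\|w_i\|,\ \|w_{i+1}\|\le2C_2\eta|\omega|,
\end{equation}
so $w_{i+1}$ takes values in $W$ for large $p$. Let $m\in D(M-(i+1)R)$. The second derivatives of $\Phi$ are bounded, so
\[
E_{i+1}(m)=E_i(m)-v_i(m)+\Lambda(\sigma(m+1))v_i(m+1)+O\big(\eta\|v_i(m+1)\|\big).
\]
Expand the third term and use $\Lambda(\sigma(m+1))=\Lambda(\sigma(m))+O(1/p)$. In view of \eqref{eq:q}, we obtain
\[
E_{i+1}(m)=\sum_{j=1}^{\ell}a_j\Lambda(\sigma(m))^jE_i(m+j)+O\big(p^{-1}2^{-i}\eta|\omega(m)|\big),
\]
with a constant independent of $i$ and $m$. Apply Lemma~\ref{lem:inverse} to $f=E_i(m+\cdot)$. The sum has norm at most $\frac14\,2^{-i}\eta|\omega(m)|$, and for large $p$ so does the remainder. This proves the claim.

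Take $i=\lfloor M/(2R)\rfloor$ and $Y=\by\circ\sigma+w_i$. Every function in the construction is real on the real axis. The two estimates follow from \eqref{eq:wbound} and \eqref{eq:halving}, with $c=(\log2)/(2R)$, once $\eta\le1/2$.
\end{proof}

It remains to show that the true orbit is drawn onto $Y$. The schedule spends far more time in any interval of parameters than it has left afterwards. A short attracting interval therefore outweighs all the expansion that follows it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \ref{A3} there is a norm $|\cdot|$ on $\R^d$ in which $\Lambda(t_*)$ is a strict contraction. Choose $\varrho\in(0,1)$, a closed $|\cdot|$-ball $V$ of radius $\delta$ about $\by(t_*)$, and $t_b\in(t_*,1)$ such that, for $t\in[t_*,t_b]$, the mapping $T_t$ is $\varrho$-Lipschitz on $V$ and
\[
|T_t(\by(t_*))-\by(t_*)|\le(1-\varrho)\delta/2,\qquad|\by(t)-\by(t_*)|\le\delta/2.
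\]
For large $p$, the inexact steps with $t_k\in[t_*,t_b]$ map $V$ into itself.

\emph{Step 1: the orbit enters $V$.}
By Lemma~\ref{lem:schedule}, we have $t_0\le p^{-(p-1)/p}$, $0\le t_{k+1}-t_k\le C_0/p$ and $t_N\ge1-1/p$. Fix $\varepsilon\in(0,r]$ such that $\|y\|\le\varepsilon$ implies $|y|\le\delta/2$. Consider the compact set
\[
\mathcal Z=(\{0\}\times K)\cup\{(t,y):0\le t\le t_*,\ \|y-\by(t)\|\le r\}.
\]
Each point of $K$ has a neighbourhood that some power of $T_0$ maps within distance $r$ of $\by(0)$. By \ref{A1} and compactness, there is thus $j_0\ge1$ with $\|T_t^j(y)-\by(t)\|\le\varepsilon/2$ for all $(t,y)\in\mathcal Z$ and $j\ge j_0$. Uniform continuity on compact sets now shows that, for large $p$,
\[
\|y^{k+j}-\by(t_{k+j})\|\le\varepsilon\qquad(j_0\le j\le2j_0)
\]
whenever $k=0$ or $(t_k,y^k)\in\mathcal Z$. Let $k_*$ be the first index with $t_{k_*}\ge t_*$. For large $p$ we have $j_0\le k_*\le N-2j_0$ and $t_{k_*}\le t_b$. Induction in blocks of $j_0$ steps gives $\|y^k-\by(t_k)\|\le\varepsilon$ for $j_0\le k\le k_*$. Hence $y^{k_*}\in V$, and so $y^k\in V$ whenever $t_k\in[t_*,t_b]$.

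\emph{Step 2: contraction onto $Y$.}
Fix $t_a\in(t_*,t_b)$, and take $M$ and $Y$ from Proposition~\ref{prop:pseudo}. Put
\[
m_0=\lfloor M/2\rfloor,\qquad m_1=\lceil pn^2t_b^{-p}\rceil,\qquad\Delta(m)=|y^{N-m}-Y(m)|.
\]
For large $p$ we have $M\le N$, and
\begin{equation}\label{eq:ratio}
m_1/M\le2(t_a/t_b)^p\longrightarrow0\qquad\text{as }p\to\infty.
\end{equation}
For integers $m_1\le m\le m_0$, Lemma~\ref{lem:schedule}\,\ref{s4} and \eqref{eq:range} give $\sigma(m)\in[t_*,t_b]$. Both $y^{N-m}$ and $Y(m)$ then lie in $V$. Consequently
\[
\Delta(m)\le\varrho\,\Delta(m+1)+O(e^{-cM})\qquad(m_1\le m<m_0).
\]
Since $\Delta(m_0)\le2\delta$ and $m_0-m_1\ge M/4$, there is a constant $c'\in(0,c/2)$ such that $\Delta(m_1)\le e^{-2c'M}$ for large $p$.

\emph{Step 3: the last $m_1$ steps.}
There are $L\ge2$ and $\delta'>0$ such that $T_t$ is $L$-Lipschitz on the $|\cdot|$-ball of radius $\delta'$ about $\by(t)$, for every $t\in[t_*,1]$. For large $p$, the inequality $\Delta(m+1)\le\delta'/2$ therefore implies $\Delta(m)\le L\Delta(m+1)+e^{-2c'M}$. By \eqref{eq:ratio} and downward induction,
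\[
\Delta(m)\le2L^{m_1}e^{-2c'M}\le e^{-c'M}\le\delta'/2\qquad(0\le m\le m_1).
\]
Finally, $\omega(0)=e^{-n}$, $1-\sigma(0)\le e^{-n}/p$ and $M\ge pn$. Thus
\[
\|y^N-\by(1)\|\le\|y^N-Y(0)\|+\|Y(0)-\by(\sigma(0))\|+\|\by(\sigma(0))-\by(1)\|
=O\big(e^{-c'pn}+e^{-n}/p\big),
\]
which is at most $e^{-n}$ for large $p$.
\end{proof}

The problem enters the schedule only through the threshold $p_0$. Even this dependence can be removed.

\begin{corollary}[A universal schedule]\label{cor:universal}
Let $\psi(N)\to\infty$, however slowly. There is a family of increasing schedules, one for each horizon $N$ and depending only on $\psi$, with the following property. For every $T$, $\by$ and $K$ as in Theorem~\ref{thm:main}, in any dimension, the iteration \eqref{eq:iteration} with $y^0\in K$ satisfies
\[
\|y^N-\by(1)\|\le\exp\big(-\sqrt N/\psi(N)\big)\qquad\text{for all large }N.
\]
\end{corollary}
\begin{proof}
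Choose $p=p(N)\to\infty$ with $2p^{p/2}\le\min\{\psi(N),\sqrt N\}$ for large $N$. Then $n=\lfloor\sqrt{N/p^p}\rfloor$ is at least $\sqrt N/\psi(N)$.
\end{proof}

For HOST, attraction at the start is automatic and global.

\begin{corollary}[Global convergence of HOST]\label{cor:host}
Let $T_0$ be firmly nonexpansive, and let $\by$ be a continuous path of fixed points for which \ref{A2} holds on all of $[0,1]$. Then the conclusion of Theorem~\ref{thm:main} holds for every compact $K\subset\R^d$.
\end{corollary}
\begin{proof}
We have $\|2\Lambda(0)-I\|\le1$, and $1$ is not an eigenvalue, so $\Lambda(0)$ has spectral radius less than one. For small $t$ the mappings $T_t$ are then uniform contractions near $\by(0)$ in a suitable norm. This gives \ref{A1} and \ref{A3} for small $t_*$. The point $\by(0)$ is isolated in the convex set of fixed points of $T_0$. It is therefore the only fixed point, and every orbit of $T_0$ converges to it.
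\end{proof}

\begin{remark}
Corollary~\ref{cor:host} also covers Halpern's iteration \cite{Hal}, where $T_t=tH+(1-t)y^0$ and $T_0$ is constant. Let $H:\R^d\to\R^d$ be bounded and analytic, with no Jacobian eigenvalue in $[1,\infty)$. The set $\{(t,y):T_t(y)=y\}$ is compact and projects onto $[0,1]$ by a local homeomorphism, so the required path exists. Halpern's iteration with the schedule \eqref{eq:schedule} thus finds a fixed point of $H$, whatever its Lipschitz constant.
\end{remark}

\subsection{Sharpness in the affine case}

Let $F=0$ and $J_{G/\rho}(y)=Zy+b$, where $I-Z$ is invertible and $\|I-Z\|\le1$. The norm bound says that the dual resolvent is nonexpansive. By \eqref{eq:host},
\begin{equation}\label{eq:affine}
T^{\varphi,\theta}(y)=\tfrac{1-\varphi}{2}\,y+\varphi s\,(Zy+b),\qquad T_t(y)=s\,(Zy+b).
\end{equation}
The only fixed point of DR is $y^*=(I-Z)^{-1}b$.

\begin{proposition}\label{prop:affine}
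The following hold for \eqref{eq:affine}.
\begin{enumerate}[label=(\roman*)]
\item\label{f1} If $Z$ has no eigenvalue in $(1,\infty)$, then the conclusion of Theorem~\ref{thm:main} holds with $\by(1)=y^*$, for every $b$ and every compact $K$.
\item\label{f2} If $Z$ has an eigenvalue in $(1,\infty)$, then for all $b$ outside a hyperplane there is a neighbourhood of $y^*$ that HOST, started at $0$, cannot enter under any choice of parameters $(\varphi^k,\theta^k)\in[0,1]^2$.
\item\label{f3} If $y^*$ is unstable, then for any one infinite schedule $t_k\to1$, the starting points with bounded orbits lie in a proper affine subspace.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{f1}. Apply Corollary~\ref{cor:host} with $\by(t)=s(I-sZ)^{-1}b$ and $\Lambda(t)=sZ$.

\ref{f2}. Let $v^{\top}Z=\mu v^{\top}$ with $\mu>1$ and $v\ne0$ real. For $b$ outside a hyperplane we may choose the sign of $v$ so that $v^{\top}b>0$. Every mapping in \eqref{eq:affine} preserves the half-space $v^{\top}y\ge0$, whereas $v^{\top}y^*=v^{\top}b/(1-\mu)<0$.

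\ref{f3}. Let $v\in\C^d$ be a left eigenvector for an eigenvalue $\mu$ with $|\mu|>1$. For any two orbits, step $k$ multiplies $v^{\top}(y^k-\tilde y^k)$ by $\mu(1+t_k)/2$. Both can be bounded only if $v^{\top}(y^0-\tilde y^0)=0$.
\end{proof}

Item \ref{f3} explains why the schedule must depend on the horizon. The experiments in \cite{CCDL} on least absolute deviations use a warm start at $t=0$ followed by an affine ramp. This shape does not have the property in Theorem~\ref{thm:main}. The calculation below is of the kind used by Szeg\H{o} for sections of the exponential series \cite{Sze}.

\begin{proposition}\label{prop:ramp}
Identify $\R^2$ with $\C$, let $b=1$, and let $Z$ be multiplication by $z=(5+\mathrm i)/4$, so that Proposition~\ref{prop:affine}\,\ref{f1} applies. Under the affine ramp $t_k=(k+1)/N$, $0\le k<N$, we have $|y^N|\ge1.02^N$ for large $N$, uniformly over bounded sets of starting points. The same holds after a warm start of any length.
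\end{proposition}
\begin{proof}
Since $T_0$ is a contraction, a warm start keeps the starting points in a bounded set. Put $\pi_j=(2N/z)^j/j!$. The recursion $y^{k+1}=\frac{N+k+1}{2N}(zy^k+1)$ becomes $\pi_{N+k+1}y^{k+1}=\pi_{N+k}(y^k+1/z)$, whence
\[
\pi_{2N}\,y^N=\pi_N\,y^0+\frac1z\sum_{j=N}^{2N-1}\pi_j.
\]
Since $1<|z|<2$, comparison with geometric series gives $\sum_{j<N}\pi_j=O(|\pi_N|)$ and $\sum_{j\ge2N}\pi_j=O(|\pi_{2N}|)$. Therefore
\[
\pi_{2N}\,y^N=z^{-1}e^{2N/z}+O(|\pi_N|+|\pi_{2N}|).
\]
Now $|e^{2N/z}|=e^{20N/13}\ge4.65^N$. From $j!\ge(j/e)^j$ and $|z|^2=13/8$ we get $|\pi_N|\le(2e/|z|)^N\le4.27^N$ and $|\pi_{2N}|\le(e/|z|)^{2N}\le4.55^N$. The claim follows because $4.65/4.55>1.02$.
\end{proof}

\section{Applications to nonmonotone problems}\label{sec:applications}

\subsection{Inclusions with $P$-functions}

A mapping $G:\R^d\to\R^d$ is a \emph{uniform $P$-function} if, for some $\alpha>0$,
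\[
\max_i\,(x_i-x_i')\big(G_i(x)-G_i(x')\big)\ge\alpha\|x-x'\|^2\qquad\text{for all }x,x'.
\]
An affine mapping has this property exactly when all principal minors of its matrix are positive \cite{FP}. Such mappings need not be monotone. Regularization and smoothing paths for complementarity problems of this type are well studied \cite{CH,FK}. They are usually followed by Newton steps or by solving a sequence of subproblems. We show that the two resolvents, combined with preset coefficients, are enough.

\begin{theorem}\label{thm:P}
Let $G$ be an analytic uniform $P$-function such that $G+\nu I$ is monotone, where $\nu\ge0$, and let $\rho>2\nu$. Let $F(x)=F_1(x_1)\times\dots\times F_d(x_d)$ with each $F_i$ maximal monotone on $\R$. Suppose one of the following.
\begin{enumerate}[label=(\alph*)]
\item\label{Pa} The resolvent $J_{F/\rho}$ is analytic.
\item\label{Pb} $F$ is the normal cone of $\R^d_+$, every solution of \eqref{eq:primal} satisfies $x+G(x)>0$ componentwise, and in $T_t$ the projection $J_{F/\rho}$ is replaced by its componentwise smoothing $v\mapsto\frac12\big(v+\sqrt{v^2+4(1-t)}\big)$.
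\end{enumerate}
Then \eqref{eq:primal} has a unique solution $x^*$. For every compact $K$ there is $p_0$ such that, for all $p\ge p_0$, $n\ge1$, $N\ge p^pn^2$ and $y^0\in K$, HOST with the schedule \eqref{eq:schedule} satisfies
\[
\|J_{G/\rho}(y^N)-x^*\|\le2e^{-n}.
\]
\end{theorem}
\begin{proof}
Rescale so that $\rho=1$ and $\nu<1/2$. Then $I+G$ is strongly monotone, so $J_G$ is defined everywhere and analytic. Monotonicity of $G+I/2$ makes $I-J_G$ nonexpansive. Hence $J_G$ is $2$-Lipschitz. In case \ref{Pa} put $F^t=F$. In case \ref{Pb} put $F^1=F$ and, for $t<1$, $F^t_i(x_i)=-(1-t)/x_i$ on $x_i>0$. Each $F^t$ is separable and maximal monotone, and the mapping used in $T_t$ is its resolvent. In particular, $T_0$ is firmly nonexpansive. We verify the remaining hypotheses of Corollary~\ref{cor:host}.

\emph{Eigenvalues.} Wherever $J_{F^t}$ is differentiable, the Jacobian of $T_t$ is
\[
\Lambda=I-sQ+P(2sQ-I),\qquad Q=(I+G'(z))^{-1},
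\]
where $P$ is diagonal with entries $P_i\in[0,1]$. Suppose that $\Lambda v=\mu v$ with $\mu\ge1$ and $v\neq0$ real, and put $\zeta=Qv$. For every $i$ we obtain
\[
(\mu-1+P_i)\,(G'(z)\zeta)_i+\big(\mu-1+(1-s)P_i+s(1-P_i)\big)\,\zeta_i=0.
\]
The two coefficients are nonnegative and not both zero. Differentiating the uniform $P$-property gives an index with $\zeta_i(G'(z)\zeta)_i>0$, a contradiction.

\emph{The path.} By \eqref{eq:fixed}, the fixed points are $y=z+G(z)$ with $-G(z)-(1-s)z\in F^t(sz)$. Let $z$ be such a point, and let $v'\in F^t(sz')$. Choose an index at which the uniform $P$-inequality holds for $z$ and $z'$. Monotonicity of $F^t_i$ at that index gives
\begin{equation}\label{eq:apriori}
\alpha\|z-z'\|\le\|v'+G(z')+(1-s)z'\|.
\end{equation}
Hence each $T_t$ has at most one fixed point. The pair $(z',v')$ can be chosen bounded in $t$; in case \ref{Pb} take $sz'=(1,\dots,1)$. By \eqref{eq:apriori} the fixed points are bounded, so the set of $t$ for which one exists is closed. This set contains $0$, because $z\mapsto F^0(z/2)+G(z)+z/2$ is maximal monotone and strongly monotone. By the implicit function theorem it is relatively open at each of its points $t<1$. It is therefore $[0,1]$. Uniqueness and boundedness make the path $\by$ continuous, and $x^*=J_G(\by(1))$ is the unique solution.

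\emph{Analyticity.} Only $t=1$ in case \ref{Pb} needs checking. The argument of the smoothed projection there is $x^*-G(x^*)$. Strict complementarity ensures that it has no zero entry, so the square roots are analytic.
\end{proof}

\begin{remark}
DR can fail throughout the range of penalties in Theorem~\ref{thm:P}. Let $C$ be the cyclic shift on $\R^5$ and $G(x)=(I+6C)(x-x^*)$ with $x^*>0$. The principal minors of $I+6C$ equal $1$ or $1+6^5$. This matrix is normal and has the eigenvalue $\xi=1+6e^{4\pi\mathrm i/5}$, and the least possible $\nu$ is $-\re\xi\approx3.854$. Let $F$ be zero or the normal cone of $\R^5_+$. The Jacobian of DR at its fixed point has the eigenvalue $(1+\xi/\rho)^{-1}$, whose real part exceeds one exactly when $\rho\nu>|\xi|^2$. Since $2\nu^2>29>|\xi|^2$, the solution is unstable for DR and for every relaxation of DR, for all $\rho>2\nu$.
\end{remark}

\subsection{Basis pursuit}

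We return to the test problem of \cite{CCDL},
\begin{equation}\label{eq:BP}
\operatorname*{minimize}_{x\in\R^d}\quad\reg(x)=\sum_{i=1}^d\phi(x_i)\quad\text{subject to}\quad Ux=w.
\end{equation}
Here $\phi$ is the MCP: $\phi(x)=\lambda|x|-x^2/(2\beta)$ for $|x|\le\beta\lambda$, and $\phi(x)=\beta\lambda^2/2$ otherwise. We take $G=\partial\reg$ and let $F$ be the normal cone of the feasible set. The dual resolvents are nonexpansive when $\rho\beta\ge2$ \cite[Appendix~A]{CCDL}.

\begin{theorem}\label{thm:BP}
Let $\hat x$ have support $\cS$, where the column submatrix $U_{\cS}$ is square and invertible and $\|U_{\cS^c}^{\top}U_{\cS}^{-\top}\sgn(\hat x_{\cS})\|_\infty<1$. Let $\tau$ be the least eigenvalue of $U_{\cS}^{\top}(UU^{\top})^{-1}U_{\cS}$, and suppose that $\tau<1/2$ and $\rho\beta\ge2$. Put $x^*=\varepsilon\hat x$ and $w=Ux^*$. For all small $\varepsilon>0$, the point $x^*$ is the unique global minimizer of \eqref{eq:BP}, and DR has a unique fixed point $y^*$ with $J_{G/\rho}(y^*)=x^*$. Moreover:
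\begin{enumerate}[label=(\roman*)]
\item\label{b1} if $\rho\beta<1/\tau$, then $y^*$ is unstable for DR;
\item\label{b2} if $\rho\beta>1/\big(2\sqrt{\tau(1-\tau)}\big)$, then the conclusion of Theorem~\ref{thm:main} holds for HOST with $\by(1)=y^*$ and every compact $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
The vector $U^{\top}U_{\cS}^{-\top}\sgn(\hat x_{\cS})$ is orthogonal to $\ker U$, equals $\sgn(\hat x)$ on $\cS$, and has entries of modulus less than one elsewhere. Since $U_{\cS}$ is invertible, it follows that $\|x^*+h\|_1\ge\|x^*\|_1+\alpha\|h\|$ for $h\in\ker U$, with $\alpha>0$ independent of $\varepsilon$. The set $\{\reg\le\reg(x^*)\}$ lies in a ball of radius $O(\varepsilon)$ about $0$, on which $\reg-\lambda\|\cdot\|_1$ is $O(\varepsilon)$-Lipschitz. This proves unique optimality.

Let $c=1/(\rho\beta)$ and $z=x^*/s$. For this $z$ and small $\varepsilon$, the conditions \eqref{eq:fixed} force
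\[
g_{\cS}=\tfrac\lambda\rho\sgn(\hat x_{\cS})-cz_{\cS},\qquad
g_{\cS^c}=U_{\cS^c}^{\top}U_{\cS}^{-\top}\big(g_{\cS}+(1-s)z_{\cS}\big).
\]
For small $\varepsilon$ and all $s\in[1/2,1]$ we have $\|g_{\cS^c}\|_\infty<\lambda/\rho$ and $0<|z_i|<\beta\lambda$ on $\cS$. Thus $\by(t)=z+g$ is a path of fixed points, and we put $y^*=\by(1)$. Near this path $J_{G/\rho}$ is affine with Jacobian $E/(1-c)$, where $E$ is the coordinate projection onto $\cS$. With $P=U^{\top}(UU^{\top})^{-1}U$ and $\kappa=s/(1-c)$, formula \eqref{eq:host} gives
\[
\Lambda(t)=P+\kappa E-2\kappa PE.
\]

Let $\zeta\in\ran E$ be an eigenvector of $EPE$, with eigenvalue $\tau'\in[\tau,1]$. Then
\[
\Lambda\zeta=\kappa\zeta+(1-2\kappa)P\zeta,\qquad
\Lambda P\zeta=\kappa\tau'\zeta+(1-2\kappa\tau')P\zeta.
\]
Since $\tau>0$ and $P$ and $E$ have equal rank, the vectors $\zeta$ and $P\zeta$ together span $\ran E+\ran P$, which contains $\ran\Lambda$. Every nonzero eigenvalue of $\Lambda$ is therefore a root of one of the polynomials
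\[
\chi_{\tau'}(\mu)=\mu^2-\big(1+\kappa(1-2\tau')\big)\mu+\kappa(1-\tau').
\]
If $\tau'<1$, then $\zeta$ and $P\zeta$ are independent, and both roots are eigenvalues.

\ref{b1}. At $t=1$ the roots of $\chi_\tau$ have product $(1-\tau)/(1-c)$. This exceeds one when $c>\tau$.

\ref{b2}. Suppose that some $\chi_{\tau'}$ has a root in $[1,\infty)$. Since $\chi_{\tau'}(1)=\kappa\tau'>0$, both roots are real and exceed one. Their sum exceeds two, so $\tau'<1/2$ and $\kappa>1$. The discriminant $(\kappa-1)^2-4\kappa^2\tau'(1-\tau')$ is nonnegative, and hence
\[
c\ge1-1/\kappa\ge2\sqrt{\tau'(1-\tau')}\ge2\sqrt{\tau(1-\tau)}.
\]
This contradicts the hypothesis, so Corollary~\ref{cor:host} applies.
\end{proof}

For example, $U=[\,5\ \ 4\ \ 4\,]$ and $\hat x=(1,0,0)$ give $\tau=25/57$. At $\rho\beta=2$ both parts apply: the sparse global minimizer is unstable for DR, and HOST reaches it from every starting point. As $\tau\to0$, the two thresholds for $\rho\beta$ grow like $\tau^{-1}$ and $\tau^{-1/2}$, respectively.

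\section{Conclusion}

A resolvent homotopy can do more than supply a good starting point. With the schedule \eqref{eq:schedule} it acts as a nonlinear summation method, and the permitted region for the eigenvalues grows from the unit disc to the slit plane $\C\setminus[1,\infty)$. In the affine model no schedule can enter the slit. This gives global convergence of HOST on nonmonotone problems whose solutions are unstable for DR.

These results concern what the iteration can achieve, and we make no claim of practical efficiency. The threshold $p_0$ is not explicit, the factor $p^p$ is large, and the error tolerance in Theorem~\ref{thm:main} calls for $O(\log^2(1/\varepsilon))$ digits of working precision. We have proved the necessity of the spectral condition only in the affine model, and we do not know whether the iteration count $O(\log^2(1/\varepsilon))$ is optimal. Paths that meet a kink of a resolvent after losing stability are not covered.

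\begin{thebibliography}{99}\small

\bibitem{ADT} J.~H. Alcantara, M.~N. Dao and A.~Takeda. A splitting framework for composite semimonotone inclusions. arXiv:2608.16609, 2026.

\bibitem{BG} S.~M. Baer and E.~M. Gaekel. Slow acceleration and deacceleration through a Hopf bifurcation: power ramps, target nucleation, and elliptic bursting. \emph{Phys. Rev. E} 78, 036205, 2008.

\bibitem{Bae} C.~Baesens. Slow sweep through a period-doubling cascade: delayed bifurcations and renormalisation. \emph{Physica D} 53, 1991.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{CCDL} A.~Calcan, J.~Collard, A.~De~Marchi and S.~B. Lindstrom. Resolvent Moreau identities without monotonicity: theory and applications to Gabay duality, Douglas--Rachford and ADMM. arXiv:2605.18158, 2026.

\bibitem{CH} B.~Chen and P.~T. Harker. A non-interior-point continuation method for linear complementarity problems. \emph{SIAM J. Matrix Anal. Appl.} 14, 1993.

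\bibitem{ENV} M.~Eiermann, W.~Niethammer and R.~S. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. \emph{Numer. Math.} 47, 1985.

\bibitem{EPLP} B.~Evens, P.~Pas, P.~Latafat and P.~Patrinos. Convergence of the preconditioned proximal point method and Douglas--Rachford splitting in the absence of monotonicity. arXiv:2305.03605, 2023.

\bibitem{FK} F.~Facchinei and C.~Kanzow. Beyond monotonicity in regularization methods for nonlinear complementarity problems. \emph{SIAM J. Control Optim.} 37, 1999.

\bibitem{FP} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{Fru} A.~Fruchard. Canards et r\^ateaux. \emph{Ann. Inst. Fourier} 42, 825--855, 1992.

\bibitem{FS} A.~Fruchard and R.~Sch\"afke. Bifurcation delay and difference equations. \emph{Nonlinearity} 16, 2003.

\bibitem{FSsurvey} A.~Fruchard and R.~Sch\"afke. Sur le retard \`a la bifurcation. \emph{Revue ARIMA} 9, 2008.

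\bibitem{Hal} B.~Halpern. Fixed points of nonexpanding maps. \emph{Bull. Amer. Math. Soc.} 73, 1967.

\bibitem{Hardy} G.~H. Hardy. \emph{Divergent Series}. Oxford University Press, 1949.

\bibitem{LYCM} H.~Lin, J.~Yang, S.~Chen and S.~Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.

\bibitem{Nei84} A.~I. Neishtadt. The separation of motions in systems with rapidly rotating phase. \emph{J. Appl. Math. Mech.} 48, 1984.

\bibitem{Nei} A.~I. Neishtadt. Persistence of stability loss for dynamical bifurcations, I and II. \emph{Differential Equations} 23, 1987, and 24, 1988.

\bibitem{Sze} G.~Szeg\H{o}. \"Uber eine Eigenschaft der Exponentialreihe. \emph{Sitzungsber. Berl. Math. Ges.} 23, 1924.

\bibitem{TP} A.~Themelis and P.~Patrinos. Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results. \emph{SIAM J. Optim.} 30, 2020.

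\end{thebibliography}
\end{document}
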